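\documentclass[11pt,a4paper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\NL}{N^{\mathrm{LRF}}}
\newcommand{\NF}{N^{\mathrm{FCFS}}}

\begin{document}
\begin{center}
\LARGE Performance of the optimal scheduling policy\\ in nested redundancy systems
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a nested cancel-on-complete redundancy system with Poisson arrivals and i.i.d.\ exponential copies, preemptive least-redundant-first (LRF) is known to minimize the number of jobs. We ask how large this minimum is. For stable systems with $K$ servers we obtain three results. (i) For arbitrary arrival rates and capacities, the mean number of jobs under LRF lies between $\Phi/2$ and $C\Phi\log^{3/2}(1+K)$. Here $C$ is an absolute constant, and $\Phi$ is the sum over the classes of the arrival rate divided by the spare capacity of the tightest enclosing class. The exponent $3/2$ cannot be lowered. (ii) When every class has arrival rate $\rho$ and adds one unit-capacity server to those of its subclasses, we determine the mean up to absolute constants, for every such topology and every load. For a chain of classes with $1-\rho\le 1/K$ it is of order $\log^{5/2}(1+K)/(1-\rho)$, against $K/(1-\rho)$ under FCFS. (iii) Over all nested systems of depth $h$, the supremum of the ratio of the mean under FCFS to the mean under LRF is exactly $h$. The fractional exponents come from the up-right matching problem for random points in the plane.
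\end{abstract}

\noindent\textit{Key words:} scheduling, redundancy, nested systems, up-right matching.

\section{Introduction}

A job in a cancel-on-complete redundancy system places a copy at each of its compatible servers, and leaves as soon as one copy is finished. The set of compatible servers is the class of the job. The system is nested if any two classes are disjoint or one contains the other, as with machines, racks and clusters. For nested systems with i.i.d.\ exponential copies, the optimal policy is known: each server should give preemptive priority to the jobs with the fewest copies \cite{G17,ARV}. This policy is called Least-Redundant-First (LRF).

The optimality proofs compare sample paths and give no estimate of the performance that LRF attains. In this paper we ask how the optimal mean number of jobs, and hence the optimal mean response time, depends on the topology and on the rates. The answer also shows how much is lost by First-Come-First-Served (FCFS), which ignores the classes.

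\subsection{Related work}

Gardner et al.\ \cite{G17} prove that LRF is optimal in nested systems, and observe that FCFS is already very effective in the two-server $W$-model. Akgun et al.\ \cite{Akgun} had studied priority for dedicated jobs in a related model, and \cite{GHR} shows that redundancy has diminishing returns under LRF. Anton, Righter and Verloop \cite{ARV} extend the optimality of LRF to any order of service within the classes. They also use simulations of two-server systems to assess whether redundancy-aware policies pay off, which prompted our question. We know of no earlier estimate of the mean under LRF that is accurate within a polylogarithmic factor for all nested systems.

FCFS is much better understood, because its stationary distribution has a product form \cite{G16}. Explicit formulas for nested systems appear in \cite{G17,BCM}. Cardinaels et al.\ \cite{CBL} show that in heavy traffic each critically loaded subsystem contributes an independent exponential term to the number of jobs. They note that, in an $N$-model with two critical subsystems, the total is then the same as without redundancy.

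Our main tool comes from bin packing. The up-right matching problem was introduced by Karp et al.\ \cite{KLM}. Shor \cite{Shor}, Leighton and Shor \cite{LS}, and Rhee and Talagrand \cite{RT} show that it leaves order $\sqrt n\log^{3/4}n$ of $n$ random points unmatched. Discrete versions of the associated packing problems are studied in \cite{C91,CJSW}. The contrast between Best Fit and First Fit found there is the closest analogue we know of the contrast between LRF and FCFS in a chain. Those results concern a finite sample of linearly ordered types. We need to treat a steady state, a tree of classes, and rates of arbitrarily different magnitudes.

\subsection{Contributions}

We first express the number of jobs under LRF as a maximum over monotone labellings of the tree of classes. From this we derive an explicit quantity $\Phi$ that gives the optimal mean within a factor $O(\log^{3/2}(1+K))$ in every stable nested system with $K$ servers (Proposition~\ref{prop:general}).

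We then consider balanced systems, in which each class brings one new unit-capacity server and arrival rate $\rho$. For these we find the order of the optimal mean uniformly in the topology and the load (Proposition~\ref{prop:balanced}). It depends on the topology only through the redundancy degrees: in heavy traffic, a class with $d$ copies contributes the term $\log^{3/2}(1+d)/(d(1-\rho))$. In particular, the logarithmic factor in the general bound is necessary.

Finally, we show that the worst-case ratio between FCFS and LRF equals the depth of the nesting (Proposition~\ref{prop:depth}). FCFS is therefore within a factor two of optimal in the $W$-model, whereas in a heavily loaded balanced chain it loses a factor of order $K/\log^{5/2}K$. Table~\ref{tab} collects these results. Example~\ref{ex:identical} shows that they do not extend to identical copies.

\begin{table}[h]
\centering
\caption{Mean number of jobs in stable nested systems with i.i.d.\ exponential copies. Here $h$ is the depth, $\epsilon=1-\rho$, and $\asymp$ denotes equality up to absolute constants. The last two FCFS entries follow from the known formula \eqref{eq:fcfs}.}\label{tab}
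\small\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Model}&\textbf{LRF}&\textbf{FCFS}\\ \hline\hline
Nested&between $\Phi/2$ and $\Phi\min\{h,C\log^{3/2}(1+K)\}$ (Prop.~\ref{prop:general})&$\le h\,\E(\NL)$ (Prop.~\ref{prop:depth})\\ \hline
Balanced&$\asymp\frac\rho\epsilon\sum_c|c|^{-1}\log^{3/2}(1+\min\{|c|,1/\epsilon\})$ (Prop.~\ref{prop:balanced})&$\frac\rho\epsilon\sum_c(\rho+\epsilon|c|)^{-1}$\\ \hline
Chain, $\epsilon\le1/K$&$\asymp\frac\rho\epsilon\log^{5/2}(1+K)$ (Corol.~\ref{cor:chain})&$\asymp\frac\rho\epsilon K$\\ \hline
\end{tabular}
\end{table}

\section{Model description}

There are $K$ servers, and server $s$ has capacity $\mu_s>0$. A class is a nonempty set of servers, and $\mathcal C$ is the set of classes. Jobs of class $c$ arrive as a Poisson process of rate $\lambda_c>0$, independently over the classes, and send a copy to every server in $c$. Except in Example~\ref{ex:identical}, the copy sizes are i.i.d.\ exponential with unit mean.

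We assume that $\mathcal C$ is nested, so that it forms a forest under inclusion. The parent $p(c)$ is the smallest class that strictly contains $c$, and a class without a parent is a root. The \emph{depth} $h$ is the largest number of classes that share a server. The \emph{own servers} of $c$ are its servers that belong to no smaller class, and $m_c\ge0$ is their total capacity. A class $c$ contains fewer than $2|c|$ classes. We write
\[
\mu(c)=\sum_{s\in c}\mu_s,\qquad \Lambda(c)=\sum_{b\subseteq c}\lambda_b,\qquad \delta_c=\mu(c)-\Lambda(c),
\]
and call $\delta_c$ the \emph{slack} of $c$. We call the system \emph{stable} if $\delta_c>0$ for all $c$. This is the stability condition of both FCFS and LRF \cite{G16,ARV}, and we assume it throughout.

\begin{definition}
The bottleneck slack of class $c$ is $\delta_c^*=\min\{\delta_a:a\in\mathcal C,\ a\supseteq c\}$. The bottleneck sum of the system is
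\[
\Phi=\sum_{c\in\mathcal C}\frac{\lambda_c}{\delta^*_c}.
\]
\end{definition}

\begin{definition}
A nested system is balanced with load $\rho=1-\epsilon\in(0,1)$ if all servers have unit capacity, and every class has exactly one own server and arrival rate $\rho$. The chain is the balanced system with classes $\{1,\dots,k\}$, $k=1,\dots,K$.
\end{definition}

To obtain a balanced system, place $K$ identical $M/M/1$ queues at the nodes of any rooted forest, and let each job send extra copies to all the servers below its own. A class $c$ then contains exactly $|c|$ classes, and $\delta_c=\delta_c^*=\epsilon|c|$.

By the memoryless property, we may let server $s$ generate \emph{service events} as a Poisson process of rate $\mu_s$. A policy gives each event to at most one compatible job, which then leaves. LRF, which we always take to be preemptive, gives it to the smallest compatible class that has a job present. The choice within that class does not affect the queue lengths \cite[Lemma~1]{ARV}. We let $N^\pi$ be the stationary number of jobs under policy $\pi$.

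The letter $C$ denotes an absolute constant that may change from line to line, and $x\wedge y=\min\{x,y\}$. We write $x\asymp y$ if $x/C\le y\le Cx$. For a Poisson process $A$, we let $\tilde A(t)=A(t)-\E A(t)$ be the compensated process.

We will use the following known result.

\begin{proposition}[\cite{G17,BCM}]
A stable nested system under FCFS is empty with probability $\prod_c\delta_c/(\delta_c+\lambda_c)$, and
\begin{equation}\label{eq:fcfs}
\E(\NF)=\sum_c\Big(\frac{\Lambda(c)}{\delta_c}-\frac{\Lambda(c)-\lambda_c}{\delta_c+\lambda_c}\Big)=\sum_c\frac{\lambda_c\,\mu(c)}{\delta_c(\delta_c+\lambda_c)}.
\end{equation}
\end{proposition}

The mean is obtained by applying $-\sum_c\lambda_c\,\partial/\partial\lambda_c$ to the logarithm of the probability of an empty system; see \cite[Proposition~3]{BCM}.

\section{Mean number of jobs under LRF}\label{sec:lrf}

We derive a sample-path formula in Section~\ref{sec:path}, and apply it to general nested systems (Section~\ref{sec:general}) and to balanced systems (Section~\ref{sec:balanced}). Section~\ref{sec:identical} discusses identical copies.

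\subsection{A sample-path representation}\label{sec:path}

Let $A_c(t)$ count the class-$c$ arrivals in $(-t,0]$, let $S_c(t)$ count the service events at the own servers of $c$ in $(-t,0]$, and put $X_c=A_c-S_c$. Define
\[
\mathcal T=\{t\in[0,\infty)^{\mathcal C}:\ t_b\ge t_c\text{ whenever }b\subseteq c\}.
\]
The next lemma is a tree version of Loynes' formula. It includes the known optimality of LRF.

\begin{lemma}\label{lem:path}
Consider a nested system and fix $T>0$. For any policy and any state at time $-T$, the number of jobs at time $0$ is at least
\[
\max\Big\{\sum_cX_c(t_c):\ t\in\mathcal T,\ t_c\le T\text{ for all }c\Big\}.
\]
Equality holds under LRF if the system is empty at time $-T$. Consequently, $\NL$ is distributed as $\sup_{t\in\mathcal T}\sum_cX_c(t_c)$.
\end{lemma}

\noindent\textit{Proof:} A class-$c$ job that arrives after time $-t_c$ can only be removed by a later event at an own server of some $b\subseteq c$. Since $t_b\ge t_c$, this event is counted in $S_b(t_b)$. This proves the inequality.

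Now consider LRF, started empty. For $-T\le v\le0$, put $x_c(v)=X_c(T)-X_c(-v)$. Let $L_c(v)$ count the events in $(-T,v]$ at servers of $c$ that are used by no class contained in $c$. Class $c$ is a single queue, served by the events of its own servers and by those left over by its children $b$. Its length at time $v$ is therefore $x_c(v)-\sum_bL_b(v)+L_c(v)$, where, by one-dimensional reflection,
\[
L_c(v)=\max_{-T\le w\le v}\Big\{\sum_bL_b(w)-x_c(w)\Big\}.
\]
The total at time $0$ is $\sum_cX_c(T)+\sum_{c\text{ root}}L_c(0)$. Substituting the recursion from the roots down to the leaves gives the stated maximum. Finally, let $T\to\infty$. \qed
\medskip

The first two claims are deterministic: they hold for any locally finite sets of distinct arrival and event times.

For $t\in\mathcal T$, put $\tau_c=t_c-t_{p(c)}\ge0$, where $t_{p(c)}=0$ for a root. Then $t_c=\sum_{a\supseteq c}\tau_a$, so that
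\begin{equation}\label{eq:drift}
\sum_cX_c(t_c)=\sum_c\big(\tilde A_c(t_c)-\tilde S_c(t_c)\big)-\sum_c\delta_c\tau_c .
\end{equation}

\subsection{General nested systems}\label{sec:general}

If the servers of a class $a$ were fully pooled and served only the classes inside $a$, the mean response time would be $1/\delta_a$. Thus $\Phi$ is what Little's law gives when each job is charged the response time of the tightest class around it. The following result shows that this rule is accurate up to a polylogarithmic factor. Its proof is in Appendix~A.

\begin{proposition}\label{prop:general}
Consider a stable nested system with $K$ servers, depth $h$, arbitrary capacities and arrival rates, and i.i.d.\ exponential copies. Then
\[
\frac\Phi2\le\E(\NL)\le\Phi\cdot\min\big\{h,\ C\log^{3/2}(1+K)\big\}.
\]
\end{proposition}

The main work is the logarithmic bound. We cut the forest into blocks on which $\delta^*$ varies by less than a factor two. Listing the classes in depth-first order turns the part of $t$ that belongs to a block into a sequence of bounded variation. The fluctuations in \eqref{eq:drift} along such sequences are controlled by up-right matching. Lightly loaded classes need a separate argument, in which they are served in auxiliary $M/M/1$ queues.

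\subsection{Balanced systems}\label{sec:balanced}

In a balanced system $\Phi=(\rho/\epsilon)\sum_c1/|c|$. The next proposition identifies the correction that each term needs. It is proved in Appendix~A.

\begin{proposition}\label{prop:balanced}
Consider a balanced nested system with load $\rho=1-\epsilon\in(0,1)$ and i.i.d.\ exponential copies. Then, with constants that depend on neither the topology nor the load,
\[
\E(\NL)\asymp\frac\rho\epsilon\sum_{c\in\mathcal C}\frac{\log^{3/2}\big(1+|c|\wedge\epsilon^{-1}\big)}{|c|}.
\]
\end{proposition}

\begin{corollary}\label{cor:chain}
For the chain with $K$ servers and i.i.d.\ exponential copies,
\[
\E(\NL)\asymp\frac\rho\epsilon\,\log(1+K)\,\log^{3/2}\big(1+K\wedge\epsilon^{-1}\big).
\]
In particular, if $\epsilon\le1/K$, then $\E(\NL)\asymp(\rho/\epsilon)\log^{5/2}(1+K)\asymp\Phi\log^{3/2}(1+K)$.
\end{corollary}

\noindent\textit{Proof:} The numerators in Proposition~\ref{prop:balanced} are at most $\log^{3/2}(1+K\wedge\epsilon^{-1})$, and are of that order when $|c|\ge\sqrt K$. The sums of $1/k$ over $1\le k\le K$ and over $\sqrt K\le k\le K$ are both of order $\log(1+K)$. \qed
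\medskip

Hence the exponent in Proposition~\ref{prop:general} is the best possible. The exponent $5/2$ has the following informal explanation. Take the classes with between $k$ and $2k$ copies. Looking back a time $T$ costs about $\epsilon kT$ in \eqref{eq:drift}, while the best monotone choice of the $t_c$ gains about $\sqrt{kT}\log^{3/4}k$. The best $T$ yields $\epsilon^{-1}\log^{3/2}k$, and there are about $\log K$ such groups of classes.

\subsection{Identical copies}\label{sec:identical}

When all the copies of a job have the same size, no upper bound of the above kind is possible, because positive slacks no longer make LRF stable.

\begin{example}\label{ex:identical}\textbf{Three servers:}
Take unit capacities and the classes $\{1,2\}$ and $\{1,2,3\}$, with arrival rates $1$ and $1.8$. The slacks are $1$ and $0.2$. Let the copies be identical and exponential, and use preemptive LRF with any non-idling order within the classes.

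A class-$\{1,2\}$ job stays for at least its size. By comparison with an $M/M/\infty$ queue, this class is absent for at most a fraction $e^{-1}$ of the time. Whenever it is present, it occupies servers 1 and 2. Class $\{1,2,3\}$ thus receives work at a long-run rate of at most $1+2/e<1.8$, and the total size of its jobs in the system grows linearly.

In particular, the maximal stability of LRF with random order of service, asserted in \cite[Proposition~23]{ARV} for arbitrarily correlated copies, fails in the preemptive case. The argument given there requires the class in service to have a long queue, and class $\{1,2\}$ does not.
\end{example}

\section{LRF versus FCFS}\label{sec:fcfs}

We now quantify the value of knowing the redundancy degrees.

\begin{proposition}\label{prop:depth}
Every stable nested system of depth $h$ with i.i.d.\ exponential copies satisfies
\[
\E(\NF)\le h\,\E(\NL).
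\]
For each $h$, the factor $h$ cannot be replaced by a smaller constant.
\end{proposition}

\noindent\textit{Proof:} Divide the classes into $h$ generations according to their number of ancestors. The classes of one generation are disjoint. In Lemma~\ref{lem:path}, take $t$ constant on the subclasses of each class $c$ of that generation, and zero elsewhere. Optimizing each constant gives the stationary length of an $M/M/1$ queue with rates $\Lambda(c)$ and $\mu(c)$. Hence $\E(\NL)$ is at least the sum of $\Lambda(c)/\delta_c$ over any one generation. Summing over the generations and using \eqref{eq:fcfs} gives the bound. Sharpness is proved in Appendix~B. \qed
\medskip

The extremal systems have very unequal capacities, but almost the same loss occurs with identical servers.

\begin{example}\textbf{The chain:}
For any balanced system, \eqref{eq:fcfs} gives
\begin{equation}\label{eq:fcfsbal}
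\E(\NF)=\frac\rho\epsilon\sum_c\frac1{\rho+\epsilon|c|}.
\end{equation}
For the chain this is of order $\rho\,\epsilon^{-2}\log(1+\epsilon K)$. If $\epsilon\le1/K$, FCFS therefore gains at most a constant factor over $K$ separate $M/M/1$ queues, whereas Corollary~\ref{cor:chain} gives
\[
\frac{\E(\NF)}{\E(\NL)}\asymp\frac K{\log^{5/2}(1+K)}.
\]
If instead $K\ge\epsilon^{-2}$, the ratio is of order $\epsilon^{-1}/\log^{3/2}(1+\epsilon^{-1})$. In a long chain the two policies thus differ even in the power of $1-\rho$.
\end{example}

\section{Conclusions}

For nested systems with i.i.d.\ exponential copies, the bottleneck sum gives the optimal mean number of jobs within a factor $O(\log^{3/2}(1+K))$, and in balanced systems we have determined the mean up to constants. The good performance of FCFS in small models is explained by their small depth. In deep hierarchies, scheduling by redundancy degree can gain an unbounded factor. We have not obtained a constant-factor formula for arbitrary rates and unbounded depth, nor the leading constant for the chain.

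\begin{thebibliography}{99}\small
\bibitem{Akgun} O.~Akgun, R.~Righter, and R.~Wolff. Partial flexibility in routeing and scheduling. {\em Advances in Applied Probability}, 45: 673--691, 2013.
\bibitem{ARV} E.~Anton, R.~Righter, and I.~M. Verloop. Efficient scheduling in redundancy systems with general service times. arXiv:2206.10164.
\bibitem{BCM} T.~Bonald, C.~Comte, and F.~Mathieu. Performance of balanced fairness in resource pools: A recursive approach. {\em Proc. ACM Meas. Anal. Comput. Syst.}, 1(2), 2017. arXiv:1711.02880.
\bibitem{Burke} P.~J. Burke. The output of a queuing system. {\em Operations Research}, 4: 699--704, 1956.
\bibitem{CBL} E.~Cardinaels, S.~Borst, and J.~S.~H. van Leeuwaarden. Multi-dimensional state space collapse in non-complete resource pooling scenarios. arXiv:2402.00696, 2024.
\bibitem{C91} E.~G. Coffman, C.~Courcoubetis, M.~R. Garey, D.~S. Johnson, L.~A. McGeoch, P.~W. Shor, R.~R. Weber, and M.~Yannakakis. Fundamental discrepancies between average-case analyses under discrete and continuous distributions: A bin packing case study. In {\em Proc. 23rd ACM STOC}, 1991.
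\bibitem{CJSW} E.~G. Coffman, D.~S. Johnson, P.~W. Shor, and R.~R. Weber. Bin packing with discrete item sizes, part II: Tight bounds on First Fit. {\em Random Structures and Algorithms}, 10: 69--101, 1997.
\bibitem{G17} K.~Gardner, M.~Harchol-Balter, E.~Hyyti\"a, and R.~Righter. Scheduling for efficiency and fairness in systems with redundancy. {\em Performance Evaluation}, 116: 1--25, 2017.
\bibitem{GHR} K.~Gardner, E.~Hyyti\"a, and R.~Righter. A little redundancy goes a long way: Convexity in redundancy systems. {\em Performance Evaluation}, 131: 22--42, 2019.
\bibitem{G16} K.~Gardner, S.~Zbarsky, S.~Doroudi, M.~Harchol-Balter, E.~Hyyti\"a, and A.~Scheller-Wolf. Queueing with redundant requests: Exact analysis. {\em Queueing Systems}, 83: 227--259, 2016.
\bibitem{KLM} R.~M. Karp, M.~Luby, and A.~Marchetti-Spaccamela. A probabilistic analysis of multidimensional bin packing problems. In {\em Proc. 16th ACM STOC}, 1984.
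\bibitem{Kingman} J.~F.~C. Kingman. Some inequalities for the queue GI/G/1. {\em Biometrika}, 49: 315--324, 1962.
\bibitem{KMT} J.~Koml\'os, P.~Major, and G.~Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF, I and II. {\em Z. Wahrsch. Verw. Gebiete}, 32: 111--131, 1975, and 34: 33--58, 1976.
\bibitem{LS} T.~Leighton and P.~Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. {\em Combinatorica}, 9: 161--187, 1989.
\bibitem{RT} W.~T. Rhee and M.~Talagrand. Exact bounds for the stochastic upward matching problem. {\em Trans. Amer. Math. Soc.}, 307: 109--125, 1988.
\bibitem{Shor} P.~W. Shor. The average-case analysis of some on-line algorithms for bin packing. {\em Combinatorica}, 6: 179--200, 1986.
\bibitem{Ver} R.~Vershynin. {\em High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Wu} L.~Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. {\em Probability Theory and Related Fields}, 118: 427--438, 2000.
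\end{thebibliography}

\section*{Appendix}
\subsection*{A: Proofs of Section~\ref{sec:lrf}}

We rely on four published results.
\begin{itemize}
\item[(F1)] \emph{Up-right matching} \cite{Shor,LS,RT}. Give independent fair signs to $n\ge2$ independent uniform points of $[0,1]^2$. Match as many minus points as possible to distinct plus points lying above and to the right of them. The expected number of unmatched points is $\asymp\sqrt n\log^{3/4}n$.
\item[(F2)] \emph{Strong approximation} \cite{KMT}. A compensated Poisson process $P$ of rate $w$ can be coupled with a standard Brownian motion $W$ so that $\E\sup_{z\le1}|P(z)-W(wz)|\le C\log(2+w)$.
\item[(F3)] \emph{Sudakov--Fernique} \cite[Section~7.2]{Ver}. If two centered Gaussian processes satisfy $\E(G_z-G_{z'})^2\le\E(G'_z-G'_{z'})^2$ for all $z,z'$, then $\E\sup G\le\E\sup G'$.
\item[(F4)] \emph{Concentration} \cite[Proposition~3.1]{Wu}. Let $Y$ be an integrable function of a Poisson point process of total mean at most $\nu$. If adding a point changes $Y$ by at most one, then $\mathbb P(Y>\E Y+r)\le\exp(-\frac r2\log(1+r/\nu))$ for $r>0$.
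\end{itemize}

\subsubsection*{Fluctuations along sequences of bounded variation}

Let $\mathcal V_n(T)=\{z\in[0,T]^n:\sum_{i<n}|z_{i+1}-z_i|\le T\}$, and let $\mathcal M_n(T)\subseteq\mathcal V_n(T)$ be the set of non-increasing vectors in $[0,T]^n$. The first lemma puts (F1) in the form we need.

\begin{lemma}\label{lem:disc}
Let $P_1,\dots,P_n$ be independent compensated Poisson processes with rates $w_i\ge0$.
\begin{itemize}
\item[(a)] If $\nu\ge\max\{1,T\sum_iw_i\}$, then
\[
\E\sup_{z\in\mathcal V_n(T)}\Big|\sum_iP_i(z_i)\Big|\le C\sqrt\nu\,\log^{3/4}(1+n\wedge\nu).
\]
\item[(b)] There are absolute constants $\kappa,n_0>0$ such that, if the rates are equal, $\nu=T\sum_iw_i$ and $n\wedge\nu\ge n_0$, then
\[
\E\sup_{z\in\mathcal M_n(T)}\sum_iP_i(z_i)\ge\kappa\sqrt\nu\,\log^{3/4}(1+n\wedge\nu).
\]
\end{itemize}
\end{lemma}

\noindent\textit{Proof:} Rescale time so that $T=1$. By Jensen's inequality, raising a rate does not decrease the expectation in (a), so we may assume that $\sum_iw_i=\nu$. Put $\pi_i=w_i/\nu$, and let the $W_i$ be independent Brownian motions. For any $Z\subseteq[0,1]^n$, (F2) gives
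\begin{equation}\label{eq:kmt}
\E\sup_{Z}\Big|\sum_iP_i(z_i)\Big|=\sqrt\nu\;\E\sup_{Z}\Big|\sum_iW_i(\pi_iz_i)\Big|+O\big(n\log(2+\nu)\big),
\end{equation}
and the same holds without the absolute values. If $0\in Z$, then by symmetry removing the absolute value changes the Gaussian expectation by at most a factor two. Let $\gamma_k$ and $\gamma_k'$ be the Gaussian expectation in \eqref{eq:kmt} for $k$ equal weights, with $Z=\mathcal M_k(1)$ and $Z=\mathcal V_k(1)$ respectively.

\emph{Step 1: the unit square.} Take a Poisson process of intensity $\nu$ on $[0,1]^2$. For $f:[0,1]\to[0,1]$, let $D(f)$ be the number of points under the graph of $f$, minus its mean. Let $M(\nu)$ be $\E\sup_f|D(f)|$ over non-increasing $f$, and let $M'(\nu)$ be the same over $f$ of total variation at most one.

By Hall's theorem, the number of unmatched plus points in (F1) is the largest excess of plus points over minus points under a non-increasing graph. Its mean is half the mean number of unmatched points. Taking a Poisson number of points with mean $2\nu$, we get $\E\sup_f(D(f)-D'(f))\asymp\sqrt\nu\log^{3/4}\nu$ for large $\nu$, where $f$ is non-increasing and $D'$ is an independent copy of $D$. This expectation is at most $2M(\nu)$. By Jensen's inequality it is at least each of $\E\sup D$ and $\E\sup(-D)$, and hence at least $M(\nu)/2$. So $M(\nu)\asymp\sqrt\nu\log^{3/4}\nu$ for large $\nu$.

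\emph{Step 2: rounding.} Let $\nu_k=k^2\log k$, and divide the square into $k^2$ equal cells. If $f$ has variation at most one, its infima over the $k$ columns form a vector in $\mathcal V_k(1)$, which lies in $\mathcal M_k(1)$ if $f$ is non-increasing. The region between $f$ and this step function meets at most $3k$ cells. Each cell count is Poisson with mean $\log k$, so the largest has mean $O(\log k)$. Together with \eqref{eq:kmt}, this gives
\[
M(\nu_k)=\sqrt{\nu_k}\big(\gamma_k+O(\sqrt{\log k})\big),\qquad M'(\nu_k)=\sqrt{\nu_k}\big(\gamma'_k+O(\sqrt{\log k})\big).
\]
By Step 1, $\gamma_k\asymp\log^{3/4}k$ for large $k$.

\emph{Step 3: bounded variation.} Write each $z\in\mathcal V_k(1)$ as $x-y$ with $x,y\in\mathcal M_k(2)$, by taking $x_i=z_k+\sum_{l\ge i}(z_l-z_{l+1})^+$. The increment of $\sum_iW_i(z_i/k)$ between $z$ and $\bar z$ has variance $\|z-\bar z\|_1/k\le(\|x-\bar x\|_1+\|y-\bar y\|_1)/k$. We compare by (F3) with $\sum_iW_i(x_i/k)+\sum_iW_i'(y_i/k)$, where the $W_i'$ are further independent Brownian motions, and obtain $\gamma_k'\le C\gamma_k$. Since $M'$ is non-decreasing by Jensen's inequality, Step 2 yields
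\begin{equation}\label{eq:bv}
M'(\nu)\le C\sqrt\nu\log^{3/4}(1+\nu)\qquad\text{for all }\nu\ge1.
\end{equation}

\emph{Step 4: conclusion.} The expectation in (a) is at most $M'(\nu)$, as is seen by using columns of widths $\pi_i$. This proves (a) when $\nu\le(n+1)^4$. Applying \eqref{eq:kmt} and \eqref{eq:bv} at intensity $(n+1)^4$, with the same weights, shows that the Gaussian expectation over $\mathcal V_n(1)$ is at most $C\log^{3/4}(1+n)$. For $\nu>(n+1)^4$ the error in \eqref{eq:kmt} is $O(\sqrt\nu)$, and (a) follows.

For (b), let $k=\lfloor n\wedge\nu^{1/4}\rfloor$. Merge the first $k\lfloor n/k\rfloor\ge n/2$ processes into $k$ consecutive groups of equal size. Take $z$ constant on each group and zero on the remaining indices. By \eqref{eq:kmt}, the expectation in (b) is at least $\sqrt{\nu/2}\,\gamma_k/2-C\sqrt\nu$. This suffices when $n_0$ is large. \qed
\medskip

Next we leave the starting time and the variation free, and charge linearly for both. The proof uses the peeling device of empirical process theory.

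\begin{lemma}\label{lem:block}
Let $P_1,\dots,P_n$ be independent compensated Poisson processes of total rate at most $R$, where $R\ge1$. For $\eta>0$, let
\[
Z=\sup\Big\{\Big|\sum_i\big(P_i(s+y_i)-P_i(s)\big)\Big|-T-\eta s:\ s,T\ge0,\ y\in\mathcal V_n(T)\Big\}.
\]
Then $\E Z\le CR\big(\log^{3/2}(1+n\wedge R)+\log(1+1/\eta)\big)$.
\end{lemma}

\noindent\textit{Proof:} Put $g=\log(1+n\wedge R)\ge\log2$. Let $H_k=2^kH_0$, where $H_0=C_1R(g^{3/2}+\log(1+1/\eta))$ and $C_1$ is a large absolute constant. For integers $l\ge0$, define
\[
Y(H,l)=\sup_{z\in\mathcal V_n(2H)}\Big|\sum_i\big(P_i(lH+z_i)-P_i(lH)\big)\Big|.
\]
Given $(s,T,y)$, let $k\ge0$ be the least integer with $T+\eta s\le H_k$, and let $l=\lfloor s/H_k\rfloor\le1/\eta$. Then $T+\eta s\ge(H_k-H_0)/2$. Both $(s-lH_k+y_i)_i$ and the constant vector $(s-lH_k)_i$ lie in $\mathcal V_n(2H_k)$. Hence
\begin{equation}\label{eq:peel}
Z\le\frac{H_0}2+2\sum_{k\ge0}\ \sum_{0\le l\le1/\eta}\Big(Y(H_k,l)-\frac{H_k}4\Big)^+.
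\end{equation}
Let $H=xR\ge H_0$, so that $x\ge C_1g^{3/2}$. Lemma~\ref{lem:disc}(a) with $\nu=2RH$ gives
\[
\E Y(H,l)\le CR\sqrt x\,\big(g+\log(2x)\big)^{3/4}\le H/8
\]
if $C_1$ is large enough. For $r\ge H/8$ we have $\log(1+r/\nu)\ge1/(32R)$, so (F4) gives $\mathbb P(Y(H,l)>H/8+r)\le e^{-r/(64R)}$. Integrating over $r\ge H/8$, we get $\E(Y(H,l)-H/4)^+\le64R\,e^{-H/(512R)}$. For large $C_1$ we also have $H_0/(512R)\ge1+\log(1+1/\eta)$. The double sum in \eqref{eq:peel} then has mean at most $CR$. \qed

\subsubsection*{Decomposition of the forest}

Define the \emph{level} of a class as $j(c)=\lfloor\log_2\delta_c^*\rfloor$. It does not decrease from a class to its parent. A \emph{block} is a maximal connected set of classes of the same level, and its \emph{top} is its largest class. Let $U$ be the set of tops, and let $B_u$ be the block with top $u$.

A top $u$ is a root or satisfies $\delta_u^*<\delta^*_{p(u)}$. In both cases $\delta_u=\delta_u^*$, and hence $\delta_a>\delta_u/2$ for all $a\in B_u$. The tops that contain a given class have distinct levels. In particular, distinct tops of the same level are disjoint, and
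\begin{equation}\label{eq:geom}
\sum_{u\in U,\ u\supseteq c}\frac1{\delta_u}\le\sum_{j\ge j(c)}2^{-j}\le\frac4{\delta_c^*}.
\end{equation}

The following upper bound allows the arrivals to depend on the service events. We will need this freedom for lightly loaded classes.

\begin{lemma}\label{lem:upper}
Suppose that the $A_c$ are independent Poisson processes with rates $\lambda_c$, and that the $S_c$ are independent Poisson processes with rates $m_c$, with any dependence between the two families. Suppose that all slacks are positive. Let $\eta_u>0$, $u\in U$, satisfy
\begin{equation}\label{eq:eta}
\sum_{u\in U,\ u\subsetneq a}\eta_u\le\delta_a\qquad\text{for all }a\in\mathcal C.
\end{equation}
Then
\begin{equation}\label{eq:master}
\E\sup_{t\in\mathcal T}\sum_cX_c(t_c)\le C\sum_{u\in U}\frac{\mu(u)}{\delta_u}\Big[\log^{3/2}\Big(1+|u|\wedge\frac{\mu(u)}{\delta_u}\Big)+\log\Big(1+\frac{\delta_u}{\eta_u}\Big)\Big].
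\end{equation}
In particular, the left side is at most $C\Psi\log^{3/2}(1+K)$, where $\Psi=\sum_cm_c/\delta_c^*$.
\end{lemma}

\noindent\textit{Proof:} Fix $t\in\mathcal T$. For $u\in U$ and $c\subseteq u$, put
\[
s_u=t_{p(u)},\qquad T_u=\sum_{a\in B_u}\tau_a,\qquad y_c^u=\sum_{a\in B_u,\ a\supseteq c}\tau_a .
\]
The intervals $(s_u,s_u+y_c^u]$, for the tops $u\supseteq c$, partition $(0,t_c]$. Therefore
\[
\sum_c\tilde A_c(t_c)=\sum_{u\in U}\sum_{c\subseteq u}\big(\tilde A_c(s_u+y^u_c)-\tilde A_c(s_u)\big),
\]
and the same holds for $\tilde S$. List the $n<2|u|$ classes contained in $u$ in depth-first order. The subclasses of each $a$ form an interval of this list. Thus $y^u$ is a nonnegative combination of indicators of intervals with total weight $T_u$, and so $y^u\in\mathcal V_n(2T_u)$.

We have $\sum_u\delta_uT_u\le2\sum_a\delta_a\tau_a$. Since $s_u=\sum_{a\supsetneq u}\tau_a$, condition \eqref{eq:eta} gives $\sum_u\eta_us_u\le\sum_a\delta_a\tau_a$. Hence
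\[
\sum_a\delta_a\tau_a\ge2\sum_{u\in U}\Big(\frac{\delta_uT_u}8+\frac{\eta_us_u}4\Big).
\]
In \eqref{eq:drift}, charge the term in parentheses once to the arrival fluctuations of $u$ and once to its service fluctuations. Measure time in units of $16/\delta_u$. Each of the two differences is then bounded, uniformly in $t$, by a variable $Z$ as in Lemma~\ref{lem:block}, with $R=16\mu(u)/\delta_u$ and $\eta=4\eta_u/\delta_u$. Each such variable involves only one of the two families. Summing the expectations proves \eqref{eq:master}.

For the last claim, take $\eta_u=\delta_u/(2K)$. A top strictly inside $a$ has level less than $j(a)$, and each level has at most $K$ tops. So $\sum_{u\subsetneq a}\delta_u\le K\sum_{j<j(a)}2^{j+1}\le2K\delta_a$, which is \eqref{eq:eta}. Finally, $\mu(u)=\sum_{c\subseteq u}m_c$ and \eqref{eq:geom} give $\sum_u\mu(u)/\delta_u\le4\Psi$. \qed
\medskip

For the lower bounds, let $B$ be any connected set of classes, with largest class $u$, and define
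\[
V(B)=\E\sup_t\sum_{c\in B}\big(\tilde A_c(t_c)-\delta_c\tau_c\big)\ge0 .
\]
Here $t$ ranges over the nonnegative vectors on $B$ with $t_b\ge t_c$ for $b\subseteq c$, and $\tau_u=t_u$.

\begin{lemma}\label{lem:lower}
For any partition of $\mathcal C$ into connected sets $B$, we have $\E(\NL)\ge\sum_BV(B)$.
\end{lemma}

\noindent\textit{Proof:} Let $F_b(s)$ be the supremum of $\sum_{c\subseteq b}X_c(t_c)$ over $t\in\mathcal T$ with $t_b\ge s$. The mean of $F_b(0)$ is at most $\E(\NL)\le\E(\NF)<\infty$. By stationarity of the increments, $\E F_b(s)=\E F_b(0)-\delta_bs$.

Let $B$ be a set of the partition with largest class $u$. Let $b$ range over the classes outside $B$ whose parent is in $B$. Then
\[
F_u(0)=\sup_t\Big\{\sum_{c\in B}X_c(t_c)+\sum_bF_b(t_{p(b)})\Big\},
\]
with $t$ as in the definition of $V(B)$. The processes $S_c$ and $F_b$ are independent of $(A_c)_{c\in B}$. By Jensen's inequality, replacing them by their means does not increase the expectation. Moreover,
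\[
\sum_{c\in B}(m_c-\lambda_c)t_c+\sum_b\delta_bt_{p(b)}=\sum_{c\in B}\delta_c\tau_c .
\]
It follows that $\E F_u(0)\ge V(B)+\sum_b\E F_b(0)$. Each $b$ is the largest class of its own set, and $\E(\NL)$ is the sum of $\E F_c(0)$ over the roots. The claim follows by induction. \qed

\subsubsection*{Proof of Proposition~\ref{prop:general}}

\emph{Lower bound.} Partition $\mathcal C$ into the maximal connected sets on which $\delta^*$ is constant. If $u$ is the largest class of such a set $B$, then $\delta^*_c=\delta_u$ for all $c\in B$. Taking $t$ constant on $B$ gives
\[
V(B)\ge\E\sup_{t\ge0}\Big\{\sum_{c\in B}\tilde A_c(t)-\delta_ut\Big\}=\frac{\sum_{c\in B}\lambda_c}{2\delta_u},
\]
by the Pollaczek--Khinchine formula for the workload of an $M/D/1$ queue. Lemma~\ref{lem:lower} now gives $\E(\NL)\ge\Phi/2$.

\emph{The bound $h\Phi$.} By Lemma~\ref{lem:path} and \eqref{eq:fcfs},
\[
\E(\NL)\le\sum_a\frac{\Lambda(a)}{\delta_a}=\sum_c\lambda_c\sum_{a\supseteq c}\frac1{\delta_a}\le h\Phi .
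\]

\emph{The logarithmic bound.} Lemma~\ref{lem:upper} gives this bound with $\Psi$ in place of $\Phi$, but $\Psi$ can be much larger than $\Phi$ when some classes have a small load. Call $c$ \emph{light} if $\Lambda(c)\le\mu(c)/64$, and \emph{heavy} otherwise. We construct a policy that serves the light classes separately.

\emph{Step 1: groups.} Put two light classes in the same group if one contains the other and they have the same value of $\lfloor\log_2\mu(\cdot)\rfloor$. A class cannot contain two disjoint classes that both have its own value. So this is an equivalence relation, and each group is totally ordered by inclusion.

We name a group by its smallest class $q$, and let $\alpha_q$ be its total arrival rate. Every member $c$ satisfies $\mu(c)<2\mu(q)$, and hence $\Lambda(c)\le\mu(q)/32$. If $q'\subsetneq q$ names another group, then all the members of that group lie inside $q$. Therefore
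\begin{equation}\label{eq:alpha}
\sum_{q'\subseteq q}\alpha_{q'}\le\mu(q)/32 .
\end{equation}

Call a server $s\in q$ \emph{admissible} for $q$ if
\begin{itemize}
\item[(i)] $\mu_s\ge\mu(q)/(8K)$;
\item[(ii)] $\sum_{q':\,s\in q'\subseteq q}\alpha_{q'}/\mu(q')\le1/8$;
\item[(iii)] $s$ belongs to no class $b\subseteq q$ with $\Lambda(b)>\mu(b)/4$.
\end{itemize}
The servers that violate (i) have total capacity at most $\mu(q)/8$. Those that violate (ii) have capacity at most $\mu(q)/4$, by \eqref{eq:alpha} and Markov's inequality. Those that violate (iii) have capacity at most $4\Lambda(q)\le\mu(q)/16$, because the maximal such classes $b$ are disjoint. The admissible servers thus have capacity at least $\mu(q)/2$.

\emph{Step 2: the light jobs.} By (i), a server is admissible for at most $J=\log_2K+5$ groups. Independently of everything else, let each event of server $s$ be offered to at most one group, choosing a group $q$ for which $s$ is admissible with probability
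\[
f_q=\frac{4\alpha_q}{\mu(q)}+\frac1{2J}.
\]
These probabilities sum to at most one, by (ii) applied to the largest such $q$. Light jobs are served only by the events offered to their group.

The groups are then independent $M/M/1$ queues, which we run in stationarity. Group $q$ has arrival rate $\alpha_q$ and service rate at least $f_q\mu(q)/2=2\alpha_q+\mu(q)/(4J)$. Since $\delta_c^*\le\mu(c)$, the mean number of light jobs is at most
\begin{equation}\label{eq:light}
\sum_q\frac{4J\alpha_q}{\mu(q)}\le8J\sum_c\frac{\lambda_c}{\mu(c)}\le8J\Phi .
\end{equation}

Let $D_s$ count the events of server $s$ that remove a light job. By Burke's theorem \cite{Burke}, the departures of group $q$ form a Poisson process of rate $\alpha_q$. The servers from which its successive offers come are i.i.d., and are independent of the offer times and the arrivals. Hence the $D_s$ are independent Poisson processes, and they are independent of the heavy arrivals. Each group uses at most half of its offers, so the rate $d_s$ of $D_s$ is at most $\mu_s/2$.

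\emph{Step 3: the heavy jobs.} Give all the other events, including unused offers, to the heavy classes according to LRF. Start these classes empty at time $-T$. They form a nested system, whose own servers we now define with respect to heavy classes only. We mark its parameters with a prime.

By Lemma~\ref{lem:path}, the number of heavy jobs at time $0$ is at most $\sup_t\sum_aX'_a(t_a)$, where
\[
X_a'=\Big(A_a+\sum_{s\text{ own server of }a}D_s\Big)-S_a',
\]
and $S'_a$ counts all the events at the own servers of $a$. We regard the term in parentheses as the arrival process of $a$. The slacks are then
\[
\delta_a'=\mu(a)-\sum_{b\subseteq a,\ b\text{ heavy}}\lambda_b-\sum_{s\in a}d_s .
\]
We claim that $\delta'_a\ge\delta_a/4$. If $\Lambda(a)\le\mu(a)/4$, then $d_s\le\mu_s/2$ gives $\delta_a'\ge\mu(a)/4$.

Suppose instead that $\Lambda(a)>\mu(a)/4$, and that group $q$ uses a server of $a$. By (iii), $q\subsetneq a$. No member $c$ of the group contains $a$, since otherwise $\Lambda(a)\le\Lambda(c)\le\mu(q)/32$. So the whole group lies inside $a$. It follows that $\sum_{s\in a}d_s$ is at most the arrival rate of the light classes inside $a$, and $\delta_a'\ge\delta_a$. This proves the claim.

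Lemma~\ref{lem:upper} therefore bounds the mean number of heavy jobs by $C\Psi'\log^{3/2}(1+K)$. To estimate $\Psi'$, let $Q(x)$ be the total capacity of the servers that lie in some heavy class $a$ with $\delta_a'\le x$. The maximal such classes are disjoint and satisfy $\mu(a)<64\Lambda(a)$. Every class $c$ inside one of them has $\delta_c^*\le4x$. Thus
\[
\Psi'=\int_0^\infty\frac{Q(x)}{x^2}\,dx\le64\sum_c\lambda_c\int_{\delta^*_c/4}^\infty\frac{dx}{x^2}=256\,\Phi .
\]
With \eqref{eq:light}, this shows that the mean number of jobs at time $0$ under our policy is at most $C\Phi\log^{3/2}(1+K)$, for every $T$. We conclude by applying the inequality of Lemma~\ref{lem:path} to the original system and letting $T\to\infty$. \qed

\subsubsection*{Proof of Proposition~\ref{prop:balanced}}

Put $g_c=\log(1+|c|\wedge\epsilon^{-1})$ and $\Gamma=\sum_cg_c^{3/2}/|c|$. If $\rho<1/2$, then $\log2\le g_c\le\log3$, so $(\rho/\epsilon)\Gamma\asymp\Phi$. In that case Proposition~\ref{prop:general} and \eqref{eq:fcfsbal} give $\Phi/2\le\E(\NL)\le\E(\NF)\le2\Phi$. We may therefore assume that $\rho\ge1/2$, and must show that $\epsilon\,\E(\NL)\asymp\Gamma$.

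Recall that $u$ contains exactly $|u|$ classes and that $\delta_c=\delta^*_c=\epsilon|c|$. Inequality \eqref{eq:geom} becomes $\sum_{u\in U,\,u\supseteq c}1/|u|\le4/|c|$.

\emph{Upper bound.} In Lemma~\ref{lem:upper}, take
\[
\eta_u=\frac\epsilon4\sum_{c\subseteq u}\frac{|c|}{|u|}.
\]
Interchanging the sums gives $\sum_{u\subsetneq a}\eta_u\le\epsilon|a|$, so \eqref{eq:eta} holds. Since $y\mapsto\log(1+4/y)$ is convex,
\[
\log\Big(1+\frac{\delta_u}{\eta_u}\Big)\le\frac1{|u|}\sum_{c\subseteq u}\log\Big(1+\frac{4|u|}{|c|}\Big).
\]
Also $\mu(u)/\delta_u=1/\epsilon$, and for $c\subseteq u$ we have $g_u\le g_c+\log(|u|/|c|)$ and $g_c\ge\log2$. The square bracket in \eqref{eq:master} is therefore at most $C|u|^{-1}\sum_{c\subseteq u}g_c^{3/2}(|u|/|c|)^{1/2}$. Hence
\[
\epsilon\,\E(\NL)\le C\sum_cg_c^{3/2}\sum_{u\in U,\ u\supseteq c}\frac1{\sqrt{|u|\,|c|}}\le C\Gamma ,
\]
where the inner sum is bounded by a geometric series because the tops above $c$ have distinct levels.

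\emph{Lower bound.} A class that contains two disjoint classes of level $j$ has slack at least $2^{j+1}$. So each block $B_u$ is totally ordered by inclusion. Let $\ell$ be its number of classes, and put
\[
\theta=\ell/|u|\le1,\qquad x=|u|\wedge\epsilon^{-1},\qquad L=\log(1+\theta x).
\]
In the definition of $V(B_u)$, restrict $t$ to $\mathcal M_\ell(T)$ and write $\nu=\rho\ell T$. Then $\sum_{c\in B_u}\delta_c\tau_c\le\epsilon|u|T\le2\epsilon\nu/\theta$. Choose $T$ so that $\sqrt\nu=\kappa\theta L^{3/4}/(4\epsilon)$.

We have $\ell\ge\theta x$ and $\sqrt\nu\ge\kappa\theta xL^{3/4}/4$. So there is an absolute constant $n_1\ge n_0$ such that $\ell\wedge\nu\ge\theta x$ whenever $\theta x\ge n_1$. In that case Lemma~\ref{lem:disc}(b) gives
\[
V(B_u)\ge\kappa\sqrt\nu\,L^{3/4}-\frac{2\epsilon\nu}\theta=\frac{\kappa^2\theta L^{3/2}}{8\epsilon}.
\]
If $\theta x<n_1$, then $\theta L^{3/2}\le C$. In both cases $\theta L^{3/2}\le C(\epsilon V(B_u)+1)$.

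Every $c\in B_u$ satisfies $|c|>|u|/2$ and $g_c\le g_u\le L+\log(1/\theta)$. Since $\theta\log^{3/2}(1/\theta)\le1$, it follows that
\[
\sum_{c\in B_u}\frac{g_c^{3/2}}{|c|}\le2\theta g_u^{3/2}\le C\big(\epsilon V(B_u)+1\big).
\]
Summing over the blocks and using Lemma~\ref{lem:lower}, we get $\Gamma\le C(\epsilon\,\E(\NL)+|U|)$. Finally, by the lower bound in Proposition~\ref{prop:general},
\[
|U|=\sum_c\ \sum_{u\in U,\ u\supseteq c}\frac1{|u|}\le\sum_c\frac4{|c|}=\frac{4\epsilon\Phi}\rho\le16\,\epsilon\,\E(\NL).
\]
Hence $\Gamma\le C\epsilon\,\E(\NL)$. \qed

\subsection*{B: Proofs of Section~\ref{sec:fcfs}}

\noindent\textbf{Proof of sharpness in Proposition~\ref{prop:depth}:}
Take $h$ servers and the classes $\{1,\dots,k\}$, which we index by $k=1,\dots,h$. For $0<\delta<1$, let $\mu_1=1$, $\lambda_1=1-\delta$, and $\mu_k=\lambda_k=\sqrt\delta$ for $k\ge2$. Every slack equals $\delta$, and \eqref{eq:fcfs} gives $\delta\,\E(\NF)\to h$ as $\delta\to0$.

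Fix $\theta\in(0,1)$. Every $t\in\mathcal T$ has $t_k\le t_1$, so
\[
\sum_kX_k(t_k)\le\sup_{t\ge0}\{X_1(t)+\theta\delta t\}+\sum_{k=2}^h\sup_{t\ge0}\{X_k(t)-\theta\delta t/h\}.
\]
By Kingman's inequality \cite{Kingman}, a random walk whose steps have mean $-a<0$ and variance $\sigma^2$ has expected supremum at most $\sigma^2/(2a)$. Applying it on finer and finer time grids gives the same bound for the processes above. By Lemma~\ref{lem:path},
\[
\delta\,\E(\NL)\le\frac1{1-\theta}+\frac{h^2\sqrt\delta}\theta .
\]
Thus $\liminf_{\delta\to0}\E(\NF)/\E(\NL)\ge(1-\theta)h$. Since $\theta$ is arbitrary, the factor $h$ is the best possible. \qed

\end{document}
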